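# How Many Auxiliary Variables Does CVaR Regression Need? Tight Bounds for Convex Losses of the Residual

Claude

*Autonomous unpublished manuscript*

**Abstract:** For $\nu$ equally probable observations, Golodnikov, Kuzmenko, and Uryasev reduced CVaR (superquantile) regression at level $\alpha$ to a mixed-quantile problem with $k=\lceil(1-\alpha)\nu\rceil$ auxiliary variables, intercept included. We determine how far this number can be lowered by any loss that is jointly convex in the residual and the auxiliary variables. If $\nu\ge k+2$, the minimum is $k$ when slopes and intercept must both be exact, and $\lceil k/2\rceil$ when only the slopes must be exact. Suppose instead that the slopes must minimize the regression objective within a factor $1+\varepsilon$ on every data set. For $\alpha\ge1/2$ and $0<\varepsilon\le1$, the minimum is then, up to absolute constants,

$$\min\Big\{k,\ \sqrt{\ln(2+k\sqrt\varepsilon)/\varepsilon},\ 1/\varepsilon\Big\}.$$

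The lower bound uses the Borsuk–Ulam theorem and holds already for one explanatory factor. The order $1/\varepsilon$ is attained by an explicit loss that depends neither on the number of observations nor on their probabilities. Mixed-quantile quadrangles cannot match it: for fixed $\alpha$ and $\varepsilon$, they need $(1+o(1))\ln\ln\nu/\ln(1+\varepsilon)$ levels as $\nu\to\infty$.

**Keywords:** CVaR; expected shortfall; superquantile; regression; quadrangle; Rockafellar error; auxiliary variables; lower bound; Borsuk–Ulam theorem

## 1. Introduction

We first describe the question and its answer. Golodnikov et al. (2019) showed that conditional value-at-risk (CVaR) regression can be carried out by minimizing the Rockafellar error. Their objective is an average over observations. Each term is a convex function of one residual and of $k=\lceil(1-\alpha)\nu\rceil$ auxiliary variables shared by all observations. Quantile regression has the same form with one shared variable, the intercept. Once the slopes and the shared variables are fixed, the observations can be processed separately. It is therefore natural to ask whether the number of shared variables has to grow with the sample.

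This paper answers the question for all jointly convex losses. The loss may depend on $\nu$, and it need not be piecewise linear or positively homogeneous.

- **Exact regression** ($\nu\ge k+2$). Set 1 of parameters in Golodnikov et al. (2019) is optimal among losses that return both slopes and intercept. If the intercept is calculated in a second step, the number of variables can be reduced to $\lceil k/2\rceil$ and no further (Theorem 1).
- **Approximate regression** ($\alpha\ge1/2$, $0<\varepsilon\le1$). We find the required number of variables, up to absolute constants, for every sample size and relative accuracy $\varepsilon$. It stops growing at order $1/\varepsilon$ (Theorem 2). Uniformly over sample sizes, the best accuracy of $r$ variables is thus of order $1/r$ for large $r$.
- **Mixed-quantile quadrangles.** For fixed $\alpha$ and $\varepsilon$, their number of levels must grow like $\ln\ln\nu$. We find the leading constant (Theorem 3).

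CVaR regression was introduced by Rockafellar et al. (2014) within the quadrangle theory of Rockafellar and Uryasev (2013); see Grechuk et al. (2026) for a survey. Rockafellar and Royset (2018) calculated the corresponding risk envelope. Li et al. (2026) showed that CVaR regression can differ from the regression of conditional expected shortfall. Our results concern the optimization problem itself and assume no statistical model.

The closest earlier lower bounds come from elicitation theory. Fissler and Ziegel (2016) elicited a finite mixture of CVaRs jointly with its quantiles. Frongillo and Kash (2021) proved dimension lower bounds for such mixtures, and Finocchiaro et al. (2021) developed lower bounds for convex losses. These bounds require exact recovery on classes of distributions whose probabilities can be varied. They do not cover a fixed number of equally probable atoms or approximate solutions. The sorting-network formulation of Goemans (2015) addresses a different quantity, the total size of a linear program, and it does not separate by observation.

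Several ideas are borrowed. The use of antipodal points to bound a number of parameters comes from the theory of widths (DeVore et al. 1989). Wagstaff et al. (2022) applied it to sums of features over a set. Approximating ordered weighted sums with logarithmically many levels is standard (see Chakrabarty and Swamy 2019). Our loss of bounded dimension is obtained by dualizing convex moment constraints, as in Ben-Tal et al. (2013). It is motivated by the classical relation between maximal functions and the class $L\log L$ (Stein 1969), which is an equivalence up to constants.

Section 2 gives the definitions. Section 3 introduces Set 3 of parameters and treats exact regression. Section 4 constructs the loss whose dimension is independent of the sample. Section 5 gives the bounds for approximate regression, and Section 6 concludes. The longer proofs are in Appendices A–E.

## 2. CVaR Regression and Losses with Auxiliary Variables

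Let $\alpha\in(0,1)$ and $\nu\ge2$. Denote

$$\tau=1-\alpha,\qquad K=\tau\nu,\qquad k=\lceil K\rceil,\qquad [t]^\pm=\max\{\pm t,0\}.$$

Let $X$ have finitely many atoms, and let $S(t)=\operatorname{prob}\{X>t\}$. For $0<u<1$,

$$CVaR_{1-u}(X)-E[X]=\int\big(\min\{S(t)/u,1\}-S(t)\big)\,dt.$$

Averaging over $u\in(0,\tau)$ gives the deviation of the CVaR quadrangle:

$$\mathcal D(X)=\frac1\tau\int_\alpha^1CVaR_\beta(X)\,d\beta-E[X]=\int\big(g(S(t))-S(t)\big)\,dt. \tag{1}$$

Here $g(0)=0$, $g(s)=\frac s\tau\big(1+\ln\frac\tau s\big)$ for $0<s\le\tau$, and $g(s)=1$ for $s\ge\tau$.

We identify a random value having $\nu$ equally probable atoms with a vector $x\in\mathbb R^\nu$. Its ordered coordinates are $x_{[1]}\ge\dots\ge x_{[\nu]}$. Put $\Gamma(i)=g(i/\nu)-i/\nu$ and $w_i=\Gamma(i)-\Gamma(i-1)$. Then

$$\mathcal D(x)=\sum_{i=1}^{\nu-1}\Gamma(i)\,(x_{[i]}-x_{[i+1]})=\sum_{i=1}^\nu w_ix_{[i]}. \tag{2}$$

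The sequence $\Gamma$ is concave, vanishes at $0$ and $\nu$, and is positive in between. If $k<\nu$, then $w_1>\dots>w_k>w_{k+1}=\dots=w_\nu$. Also,

$$\Gamma(i)=\frac iK\Big(\alpha+\ln\frac Ki\Big)\qquad\text{for }0<i\le K. \tag{3}$$

We have $CVaR_\alpha(x)=\sum_{i\le k}p_ix_{[i]}$ with positive weights $p_i$ summing to one. Let $\mathbf 1_i$ be the vector of $i$ ones followed by zeros, so that $\mathcal D(\mathbf 1_i)=\Gamma(i)$.

Given responses $V\in\mathbb R^\nu$ and factors $Y\in\mathbb R^{\nu\times m}$, CVaR regression finds slopes $C^*$ minimizing $\mathcal D(V-YC)$. Its intercept is $CVaR_\alpha(V-YC^*)$ (Rockafellar et al. 2014).

**Definition 1.** A *loss with $r\ge1$ auxiliary variables* is a lower semicontinuous convex function $\ell:\mathbb R\times\mathbb R^r\to(-\infty,+\infty]$ such that

$$\mathcal H(x)=\min_{B\in\mathbb R^r}\frac1\nu\sum_{i=1}^\nu\ell(x_i,B) \tag{4}$$

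is finite and attained for every $x\in\mathbb R^\nu$.

The intercept counts as an auxiliary variable. The loss may depend on $\alpha$, $\nu$, and the desired accuracy, but not on the data. The function $\mathcal H$ is convex.

**Definition 2.** For $\varepsilon\ge0$, a loss is *$\varepsilon$-accurate* if, for all $V$ and $Y$, the function $C\mapsto\mathcal H(V-YC)$ attains its minimum and every minimizer $C^*$ satisfies

$$\mathcal D(V-YC^*)\le(1+\varepsilon)\min_C\mathcal D(V-YC).$$

A loss is *one-step* if there is a function $\chi$ such that $\chi(B)=CVaR_\alpha(x)$ whenever $B$ attains the minimum in (4).

Let $r(\nu,\varepsilon)$ be the least number of auxiliary variables of an $\varepsilon$-accurate loss. Let $r_1(\nu,\varepsilon)$ be the same minimum over one-step losses. Our lower bounds use only $m=1$ and allow any $\chi$. In our upper bounds, $\chi$ is linear.

A mixed-quantile quadrangle has levels $\alpha_j\in(0,1)$ and weights $\lambda_j>0$ summing to one. Minimizing its Rockafellar error over the intercept gives (4) with

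$$\ell(x,B)=\sum_{j=1}^r\lambda_j\Big(B_j+\frac{[x-B_j]^+}{1-\alpha_j}\Big)-x. \tag{5}$$

The intercept is $\sum_j\lambda_jB_j$. In this case, $\mathcal H$ is given by (2) with $g$ replaced by

$$\tilde g(s)=\sum_{j=1}^r\lambda_j\min\{s/(1-\alpha_j),1\}. \tag{6}$$

**Lemma 1.**

1. *If $\mathcal D\le\mathcal H\le(1+\varepsilon)\mathcal D$, then the loss is $\varepsilon$-accurate.*
2. *Let the loss be $\varepsilon$-accurate, let $x$ be nonconstant, and let $\psi\in\partial\mathcal H(x)$. Then $c=\psi\cdot x/\mathcal D(x)$ is positive, and*

$$\psi\cdot z\le(1+\varepsilon)\,c\,\mathcal D(z)\qquad\text{for all }z\in\mathbb R^\nu. \tag{7}$$

**Proof.** In part 1, the finite convex function $\mathcal H$ vanishes on the line of constant vectors. It is therefore invariant under adding constants. It is coercive modulo constants, because $\mathcal D$ is. Thus the minimum over $C$ is attained, and the required inequality follows from the two bounds on $\mathcal H$.

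For part 2, first take $V=Y=x$. The only admissible minimizer is $C^*=1$, so $\mathcal H(0)<\mathcal H(x)$. Hence $\psi\cdot x>0$.

Next suppose that $\psi\cdot z=\psi\cdot x$, and take $V=x$, $Y=x-z$. Since $\psi\cdot Y=0$, the slope $C^*=0$ minimizes $\mathcal H(V-YC)$. Comparison with $C=1$ gives $\mathcal D(x)\le(1+\varepsilon)\mathcal D(z)$, which is (7). Rescaling gives (7) whenever $\psi\cdot z>0$. For $\psi\cdot z\le0$ it is trivial. □

## 3. Set 3 of Parameters and Exact CVaR Regression

Both sets of parameters in Golodnikov et al. (2019) have $k$ levels. The following set merges neighboring levels in pairs. Assume $k<\nu$.

**Set 3 of parameters:**

- second differences: $\Delta_i=2g(i/\nu)-g((i-1)/\nu)-g((i+1)/\nu)$, for $i\ge1$;
- weights: $\lambda_j=(2j-1)\Delta_{2j-1}+2j\,\Delta_{2j}$, for $j=1,\dots,\lceil k/2\rceil$;
- confidence levels: $\alpha_j=1-t_j/\nu$, where $t_j=\lambda_j/(\Delta_{2j-1}+\Delta_{2j})$.

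**Lemma 2.** *If $k<\nu$, Set 3 defines a mixed-quantile quadrangle whose deviation equals $\mathcal D$ on $\mathbb R^\nu$.*

**Proof.** We have $\Delta_i>0$ for $i\le k$ and $\Delta_i=0$ for $i>k$. Summation by parts gives $g(n/\nu)=\sum_i\Delta_i\min\{n,i\}$ for every integer $n\ge0$. Taking $n=k$ shows that the weights sum to one.

The number $t_j$ is the mean of $2j-1$ and $2j$ with weights $\Delta_{2j-1}$ and $\Delta_{2j}$. In particular $t_j\le k$, so $\alpha_j\in(0,1)$. For integer $n$, the function $t\mapsto\min\{n,t\}$ is affine on $[2j-1,2j]$. Therefore

$$\Delta_{2j-1}\min\{n,2j-1\}+\Delta_{2j}\min\{n,2j\}=\lambda_j\min\{n/t_j,1\}.$$

Summing over $j$ shows that (6) agrees with $g$ at every point $n/\nu$. □

**Example 1.** Take $\alpha=0.5$ and the atoms $(-40,-10,20,60,100)$ used by Golodnikov et al. (2019). Here $k=3$. Set 3 has the levels $(0.7489,\,0.4)$ and weights $(0.9355,\,0.0645)$, after rounding. The two CVaRs are $91.85$ and $60$. Their mixture is $89.80$, which equals $\mathcal D(X)+E[X]$.

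**Theorem 1.** *If $\nu\ge k+2$, then*

$$r(\nu,0)=\lceil k/2\rceil\qquad\text{and}\qquad r_1(\nu,0)=k.$$

**Proof.** Lemmas 1 and 2 give $r(\nu,0)\le\lceil k/2\rceil$.

Golodnikov et al. (2019, Lemma 1, the Note following it, and Corollary 1) give $k$ levels and weights with three properties on $\mathbb R^\nu$. The mixed CVaR deviation equals $\mathcal D$, every VaR in the mixture is a singleton, and the mixed VaR equals $CVaR_\alpha$. For these parameters, (5) is a one-step $0$-accurate loss. Thus $r_1(\nu,0)\le k$.

The lower bounds are proved in Appendix A. □

## 4. A Loss Whose Dimension Does Not Depend on the Sample

After scaling by $\tau$, an element $T$ of the risk envelope of the CVaR quadrangle satisfies $E[T-z]^+\le\tau e^{-z}$ for all $z\ge0$. Dualizing one such constraint costs one auxiliary variable. A relative error leaves exponentially growing slack as $z$ increases. We use this slack to combine infinitely many distant constraints into one.

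Fix an integer $N\ge2$, and put $z_j=j^2/N$. For $q\ge0$ and $j=1,\dots,N$, define

$$\varphi_j(q)=e^{z_j}[q-z_j]^+,\qquad \varphi_{N+j}(q)=\sum_{i=1}^\infty2^{-i}e^{iN+j-1}\big[q-(iN+j-1)\big]^+.$$

For each $q$, the series has finitely many nonzero terms. Define a loss with $2N+1$ auxiliary variables by

$$\ell_N(x,B)=\sum_{j=0}^{2N}B_j-x+\frac1\tau\sup_{q\ge0}\Big\{q(x-B_0)-\sum_{j=1}^{2N}B_j\varphi_j(q)\Big\} \tag{8}$$

if $B_1,\dots,B_{2N}\ge0$, and by $+\infty$ otherwise. It is convex and lower semicontinuous.

**Lemma 3.** *Let $X$ have finitely many atoms, with arbitrary probabilities. Then the minimum below is attained, and*

$$\mathcal D(X)\le\min_BE[\ell_N(X,B)]\le\Big(1+\frac4{\alpha N}\Big)\mathcal D(X).$$

**Proof.** See Appendix B. □

**Note.** For $\nu$ equally probable atoms, Lemma 3 remains valid if the supremum in (8) is restricted to $0\le q\le1+\ln k$ (see Appendix B). On its domain, the loss is then a maximum of $O(N+\ln k)$ linear functions. The regression becomes a linear program.

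The next lemma restores the exact intercept at an arbitrarily small cost in accuracy. It uses a score of the kind studied by Fissler and Ziegel (2016), written in jointly convex form.

**Lemma 4.** *Suppose that a loss with $r$ auxiliary variables satisfies $\mathcal D\le\mathcal H\le(1+\varepsilon')\mathcal D$ on $\mathbb R^\nu$. Then $r_1(\nu,\varepsilon)\le r+4$ for every $\varepsilon>\varepsilon'$.*

**Proof.** For $\sigma>0$, let $f(u,\sigma)=([u+\sigma]^+)^2/(2\sigma)$. Set $f(u,0)=0$ for $u\le0$ and $f(u,0)=+\infty$ for $u>0$. This function is convex, lower semicontinuous, and nondecreasing in $u$. With four new variables, define

$$\ell_0(x;C_0,\sigma,b,b')=C_0-x+b+\frac1\tau\big[f(x-C_0,\sigma)-b\big]^+$$

if $|x-b'|\le\sigma/2$, and set $\ell_0=+\infty$ otherwise.

Consider a sample with range $\rho=x_{[1]}-x_{[\nu]}$. A feasible $b'$ exists exactly when $\sigma\ge\rho$. Minimizing the average loss over $b$ gives

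$$C_0-E[X]+\sum_{i\le k}p_i\,f(x_{[i]}-C_0,\sigma).$$

For $\sigma>0$, the derivative in $C_0$ is $1-\sum_ip_i[x_{[i]}-C_0+\sigma]^+/\sigma$. It vanishes at $C_0=CVaR_\alpha(x)$, because $\sigma\ge\rho$. This zero is unique, since the sum is strictly decreasing wherever it is positive. The resulting value is

$$CVaR_\alpha(x)-E[X]+\frac\sigma2+\frac1{2\sigma}\sum_{i\le k}p_i\big(x_{[i]}-CVaR_\alpha(x)\big)^2.$$

The case $\sigma=0$ occurs only for a constant sample. Then the optimal $C_0$ is that constant, and the value is zero.

Thus the minimum $\mathcal H_0(x)$ is attained, lies in $[0,2\rho]$, and forces $C_0=CVaR_\alpha(x)$. By (2), $\mathcal D(x)\ge\rho\min_{0<i<\nu}\Gamma(i)$. For sufficiently small $\delta>0$, the loss $\ell+\delta\ell_0$ is therefore one-step and satisfies the condition of Lemma 1, part 1. □

## 5. On the Number of Auxiliary Variables in Approximate CVaR Regression

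The lower bound rests on the following observation. If two samples have the same optimal $B$, their subgradients come from the same monotone graph $\partial_x\ell(\cdot,B)$. Accuracy requires these subgradients to follow the ranks within each sample. With too few variables, we can find two samples for which these requirements conflict.

**Lemma 5.** *Let $\varepsilon>0$. Let $0\le a_0<\dots<a_n\le\nu$ be integers whose midpoints $\mu_j=(a_{j-1}+a_j)/2$ are integers. Suppose that*

$$G_j:=\Gamma(\mu_j)-\frac{\Gamma(a_{j-1})+\Gamma(a_j)}2\ \ge\ 3\varepsilon\,\Gamma(\mu_j),\qquad j=1,\dots,n. \tag{9}$$

*Then $r(\nu,\varepsilon)\ge n-1$.*

**Proof.** See Appendix C. □

**Note.** The proof uses only (2) with a concave $\Gamma$ that vanishes at $0$ and $\nu$ and is positive in between. It therefore applies to regression with any such spectral deviation.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that, for $\alpha\in[1/2,1)$, $\nu\ge2$, and $0<\varepsilon\le1$,*

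$$c_1\Phi\le r(\nu,\varepsilon)\le r_1(\nu,\varepsilon)\le c_2\Phi,\qquad \Phi=\min\Bigg\{k,\ \sqrt{\frac{\ln(2+k\sqrt\varepsilon)}\varepsilon},\ \frac1\varepsilon\Bigg\}.$$

*The lower bound holds for every $\alpha\in(0,1)$.*

**Proof.** See Appendix D. □

**Note.** If $k<\nu$, Lemmas 2 and 4 give $r_1(\nu,\varepsilon)\le\lceil k/2\rceil+4$ for every $\varepsilon>0$. The factor of two between the counts in Theorem 1 is thus specific to exact regression.

For the slopes, mixed-quantile quadrangles attain the orders of the first two terms in $\Phi$. They cannot attain the third.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $0<\varepsilon\le1$. As $\nu\to\infty$, the least number of levels of an $\varepsilon$-accurate mixed-quantile loss (5) is*

$$(1+o(1))\,\frac{\ln\ln\nu}{\ln(1+\varepsilon)}.$$

**Proof.** See Appendix E. □

## 6. Conclusions

For $\nu\ge k+2$, the one-step reduction of Golodnikov et al. (2019) uses the fewest auxiliary variables possible among jointly convex losses of the residual. Their two-step reduction can be cut to $\lceil k/2\rceil$ levels, and this is also optimal.

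If a relative error $\varepsilon$ in the objective is allowed and $\alpha\ge1/2$, then order $1/\varepsilon$ variables suffice for every sample size and are necessary for large samples. This bound cannot be reached within the mixed-quantile family.

These are worst-case statements over data sets. They do not cover losses that use the factors other than through the residual, or procedures that adapt the loss to the data. The best constants in Theorem 2 remain open.

## Appendix A. Proof of the Lower Bounds in Theorem 1

Let $\ell$ be $0$-accurate with $r$ auxiliary variables. Define

$$F=\{x:\ x_1\ge\dots\ge x_\nu,\ \ w\cdot x=1\}.$$

Let $x\in F$ be strictly decreasing, and let $\psi\in\partial\mathcal H(x)$. Inequality (7) holds with equality at $z=x$, and $\mathcal D(z)=w\cdot z$ near $x$. Hence $\psi=cw$ with $c>0$. It follows that $\mathcal H(x')\ge\mathcal H(x)$ for every $x'\in F$. Strictly decreasing vectors are dense in $F$, so $\mathcal H$ is constant on $F$.

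Fix one such $c$. Every point of $F$ then minimizes $\mathcal H(x)-c\,w\cdot x$ over $\mathbb R^\nu$. Let $M$ be the convex set of minimizers of

$$J(x,B)=\sum_{i=1}^\nu\Big(\frac1\nu\ell(x_i,B)-c\,w_ix_i\Big).$$

The set $M$ contains $(x,B)$ whenever $x\in F$ and $B$ is optimal for $x$ in (4). Conversely, $B$ is optimal for $x$ whenever $(x,B)\in M$.

We use two facts.

**(a)** Let $M'\subset M$ be convex and let $P$ be a linear map. Suppose that $Px=Px'$ whenever $(x,B),(x',B)\in M'$. Then $\{Px:(x,B)\in M'\}$ has dimension at most $r$. Indeed, every direction in the affine hull of $M'$ is a multiple of a difference of two points of $M'$. On these directions, $P$ therefore factors through the projection onto $B$.

**(b)** Let $n<\nu$. Every nonincreasing vector $(x_1,\dots,x_n)$ with sufficiently small range extends to a point of $F$. To see this, give the remaining coordinates a common value $u\le x_n$. Since $\Gamma(n)>0$, we can choose $u$ to make (2) equal to one.

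*Exact slopes.* Put $n=\lceil k/2\rceil$, so that $2n\le k+1<\nu$. Let $M'$ consist of the pairs in $M$ with $x\in F$ and $x_{2j-1}=x_{2j}$ for $j=1,\dots,n$.

Take $(x,B),(x',B)\in M'$. Because $J$ is separable in $x$, both $x_i$ and $x_i'$ minimize $t\mapsto\ell(t,B)/\nu-cw_it$. Since $w_{2j-1}>w_{2j}$, monotonicity of subgradients gives

$$x_{2j-1}\ge x'_{2j}\qquad\text{and}\qquad x'_{2j-1}\ge x_{2j}.$$

Hence $x_{2j}=x'_{2j}$. Apply (a) with $Px=(x_2,x_4,\dots,x_{2n})$. By (b), the image has dimension $n$. Thus $r\ge\lceil k/2\rceil$.

*Exact slopes and intercept.* Suppose that the loss is also one-step. Let $M'$ consist of all pairs in $M$ with $x\in F$, and take $(x,B),(x',B)\in M'$. For the coordinatewise maximum and minimum, separability gives

$$J(x\vee x',B)+J(x\wedge x',B)=J(x,B)+J(x',B).$$

Thus $(x\vee x',B)\in M$. The three vectors $x$, $x'$, and $x\vee x'$ are nonincreasing, and all have CVaR equal to $\chi(B)$. Since $p_1,\dots,p_k>0$, we obtain $x_i=x_i'$ for $i\le k$. Facts (a) and (b), with $Px=(x_1,\dots,x_k)$, give $r\ge k$. □

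## Appendix B. Proof of Lemma 3

Consider the following finite-dimensional problem over functions $T$ on the atoms of $X$:

$$\max\Big\{\frac1\tau E[TX]-E[X]\ :\ T\ge0,\ \ E[T]=\tau,\ \ E[\varphi_j(T)]\le\tau\ \ (1\le j\le2N)\Big\}. \tag{A1}$$

Its Lagrangian dual is $\min_BE[\ell_N(X,B)]$. The feasible set is compact. The point $T\equiv\tau$ satisfies all inequalities strictly, because $e^z[\tau-z]^+<\tau$ for $z>0$. By Slater's condition, the two values coincide and the dual minimum is attained (Rockafellar 1970, Theorem 28.2).

For feasible $T$, the objective in (A1) equals

$$\int\Big(\frac1\tau E\big[T\,1_{\{X>t\}}\big]-S(t)\Big)dt. \tag{A2}$$

*Lower estimate.* Order the atoms decreasingly. Assign to them consecutive subintervals of $[0,1]$ whose lengths are their probabilities. On each atom, let $T$ be the average of $\tau g'(s)=[\ln(\tau/s)]^+$ over its subinterval. For $z\ge0$,

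$$\int_0^1[\tau g'(s)-z]^+ds=\tau e^{-z}.$$

Thus $E[T]=\tau$, and Jensen's inequality gives $E[\varphi_j(T)]\le\tau$. For this $T$, expression (A2) coincides with (1).

*Upper estimate.* Let $T$ be feasible, and let $A$ be an event of probability $s>0$. If $s\ge\tau$, then $E[T1_A]\le\tau=\tau g(s)$.

Suppose $s<\tau$ and put $L=\ln(\tau/s)$, so that $\tau g(s)=s(1+L)$. For every $z$,

$$E[T1_A]\le zs+E[T-z]^+. \tag{A3}$$

For any integer $j\ge1$ with $z_{j-1}<L\le z_j$, we have

$$\frac{(z_j-L)^2}2\le\frac{(2j-1)^2}{2N^2}\le\frac{4z_{j-1}}N+\frac1{N^2}.$$

Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, it follows that

$$z_j+e^{L-z_j}\le(1+4/N)(1+L). \tag{A4}$$

If $L\le N$, then $j\le N$, and feasibility gives $E[T-z_j]^+\le\tau e^{-z_j}=se^{L-z_j}$. By (A3) and (A4),

$$E[T1_A]\le(1+4/N)\,\tau g(s). \tag{A5}$$

If $L>N$, take $n=\lceil(1+2/N)L\rceil$. One of the functions $\varphi_{N+j}$ contains the term $2^{-\lfloor n/N\rfloor}e^n[q-n]^+$. All its terms are nonnegative, and $(1+2/N)(1-1/N)\ge1$. Therefore

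$$E[T-n]^+\le2^{\lfloor n/N\rfloor}\tau e^{-n}\le\tau e^{-n(1-1/N)}\le\tau e^{-L}=s.$$

Now (A3) gives $E[T1_A]\le s(n+1)\le s(1+L+3L/N)$. So (A5) holds in this case too.

For $s\le\tau$, we have $s\le\tau g(s)$, and hence

$$g(s)\le\frac{g(s)-s}\alpha. \tag{A6}$$

By (A5) and (A6), the integrand in (A2) is at most $1+4/(\alpha N)$ times the integrand in (1). This proves the lemma.

For $\nu$ equally probable atoms, the function $T$ in the lower estimate satisfies $T\le Kg(1/\nu)\le1+\ln k$. The point $T\equiv\tau$ satisfies this bound strictly. Adding the bound to (A1) therefore preserves the whole argument, which proves the Note after Lemma 3. □

## Appendix C. Proof of Lemma 5

Suppose that an $\varepsilon$-accurate loss has $r\le n-2$ auxiliary variables.

*Step 1. A sphere of samples.* On $\Sigma=\{\xi\in\mathbb R^n:\sum_j|\xi_j|=1\}$, define

$$x(\xi)=\sum_{j=1}^n\Big(2[\xi_j]^+\mathbf 1_{a_j}+2[\xi_j]^-\mathbf 1_{a_{j-1}}+|\xi_j|\,\mathbf 1_{\mu_j}\Big). \tag{A7}$$

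This vector is nonincreasing, nonconstant, and continuous in $\xi$. With $U_j=3\sum_{l>j}|\xi_l|$, its coordinates in block $j$ are as follows.

| | $a_{j-1}<i\le\mu_j$ | $\mu_j<i\le a_j$ |
|---|---|---|
| $\xi_j>0$ | $U_j+3\lvert\xi_j\rvert$ | $U_j+2\lvert\xi_j\rvert$ |
| $\xi_j<0$ | $U_j+\lvert\xi_j\rvert$ | $U_j$ |

*Step 2. An antipodal pair.* We claim that, for some $\xi\in\Sigma$, the samples $x=x(\xi)$ and $x'=x(-\xi)$ have subgradients $\psi\in\partial\mathcal H(x)$ and $\psi'\in\partial\mathcal H(x')$ with

$$\frac{\psi\cdot x}{\mathcal D(x)}=\frac{\psi'\cdot x'}{\mathcal D(x')},\qquad\qquad x_i<x_l'\ \Longrightarrow\ \psi_i\le\psi_l'. \tag{A8}$$

For $\delta>0$, define

$$\mathcal H_\delta(x)=\min_{u\in\mathbb R^\nu,\,B\in\mathbb R^r}\Big\{\frac1\nu\sum_i\ell(u_i,B)+\delta\|B\|^2+\frac{\|x-u\|^2}{2\delta}\Big\}.$$

The objective is lower semicontinuous and strongly convex in $(u,B)$. Apart from a term independent of $(u,B)$, the vector $x$ enters it linearly. The minimizer $(u_\delta(x),B_\delta(x))$ is therefore unique and continuous in $x$.

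The function $\mathcal H_\delta$ is convex, with gradient $\psi_\delta(x)=(x-u_\delta(x))/\delta$. Optimality in $u_i$ shows that $\nu\psi_{\delta,i}$ is a subgradient of $\ell(\cdot,B_\delta)$ at $u_{\delta,i}$. If $B^*$ is optimal in (4) and $\psi^*\in\partial\mathcal H(x)$, then

$$\mathcal H(x)-\tfrac\delta2\|\psi^*\|^2\le\mathcal H_\delta(x)\le\mathcal H(x)+\delta\|B^*\|^2.$$

So $\mathcal H_\delta\to\mathcal H$ pointwise as $\delta\to0$.

The Borsuk–Ulam theorem states that a continuous map from the $(n-1)$-sphere to $\mathbb R^d$, with $d\le n-1$, takes equal values at some pair of antipodal points. Apply it to

$$\xi\mapsto\Big(B_\delta(x(\xi)),\ \frac{\psi_\delta(x(\xi))\cdot x(\xi)}{\mathcal D(x(\xi))}\Big)\in\mathbb R^{r+1}.$$

The resulting pair satisfies the equality in (A8) for the gradients of $\mathcal H_\delta$. It also satisfies the implication. Indeed, the two samples share $B_\delta$, so $\psi_{\delta,i}>\psi'_{\delta,l}$ forces $u_{\delta,i}\ge u'_{\delta,l}$. Since $x=u_\delta+\delta\psi_\delta$, this gives $x_i>x_l'$.

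Let $\delta\to0$ along a sequence on which the antipodal pairs converge. When finite convex functions converge pointwise to a finite convex function, their subgradients at converging points are bounded, and every limit is a subgradient of the limit function (Rockafellar 1970, Theorem 24.5). A strict inequality $x_i<x_l'$ in the limit also holds for all small $\delta$ in the sequence. Passing to a further subsequence proves (A8).

*Step 3. The contradiction.* By Lemma 1, the common ratio in (A8) is positive. Divide $\psi$ and $\psi'$ by it. Put $\kappa=1+\varepsilon$ and

$$\eta(i)=\kappa\Gamma(i)-\psi\cdot\mathbf 1_i,\qquad\eta'(i)=\kappa\Gamma(i)-\psi'\cdot\mathbf 1_i.$$

These numbers are nonnegative by (7).

Suppose $\xi_j<0$. By the table, the first half of block $j$ in $x$ lies strictly below the second half of block $j$ in $x'$. The halves have equal size, so (A8) gives

$$\psi\cdot(\mathbf 1_{\mu_j}-\mathbf 1_{a_{j-1}})\le\psi'\cdot(\mathbf 1_{a_j}-\mathbf 1_{\mu_j}).$$

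Using $\eta(a_{j-1})\ge0$ and $\eta'(a_j)\ge0$, we get $(\psi+\psi')\cdot\mathbf 1_{\mu_j}\le\kappa\big(\Gamma(a_{j-1})+\Gamma(a_j)\big)$. That is,

$$\eta(\mu_j)+\eta'(\mu_j)\ge2\kappa G_j. \tag{A9}$$

Interchanging the samples gives (A9) when $\xi_j>0$.

The function $\mathcal D$ is linear on the cone of nonincreasing vectors. Since $\psi\cdot x=\mathcal D(x)$, expansion (A7) yields

$$\varepsilon\mathcal D(x)=\kappa\mathcal D(x)-\psi\cdot x\ge\sum_j|\xi_j|\,\eta(\mu_j).$$

The same holds for $x'$ and $\eta'$. By concavity of $\Gamma$,

$$\mathcal D(x)+\mathcal D(x')=2\sum_j|\xi_j|\big(\Gamma(a_{j-1})+\Gamma(\mu_j)+\Gamma(a_j)\big)\le6\sum_j|\xi_j|\,\Gamma(\mu_j).$$

Combining these estimates with (A9) and (9), we obtain

$$2\kappa\sum_j|\xi_j|G_j\le6\varepsilon\sum_j|\xi_j|\,\Gamma(\mu_j)\le2\sum_j|\xi_j|G_j.$$

This is impossible, because $\kappa>1$ and every $G_j>0$. □

## Appendix D. Proof of Theorem 2

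### Appendix D.1. Lower Bound

Consider a block $[\mu-h,\mu+h]\subset(0,K]$, and put $u=h/\mu$. By (3), the left side of (9) equals

$$\frac\mu{2K}\big((1-u)\ln(1-u)+(1+u)\ln(1+u)\big)\ge\frac{\mu u^2}{2K}.$$

Thus (9) holds whenever

$$(h/\mu)^2\ge6\varepsilon\big(1+\ln(K/\mu)\big). \tag{A10}$$

Since $r(\nu,\varepsilon)\ge1$, it suffices by Lemma 5 to find $n\ge c\,\Phi-2$ consecutive blocks satisfying (A10), with an absolute constant $c>0$. We may assume $\varepsilon\le1/100$, since otherwise $\Phi\le100$.

*Case 1: $K\sqrt\varepsilon\le e^4$.* Take $a_j=\lceil K/2\rceil+440j$ for as long as $a_j\le K$. Here $h=220\ge4K\sqrt\varepsilon$, so $(h/\mu)^2\ge16\varepsilon$. Since $K/\mu\le2$, condition (A10) holds. The number of blocks is at least $k/880-2\ge\Phi/880-2$.

*Case 2: $K\sqrt\varepsilon>e^4$.* Put

$$\Lambda=\min\{\ln(K\sqrt\varepsilon),\ 1/(24\varepsilon)\}\ge4,\qquad t=\sqrt{6\varepsilon\Lambda}\le1/2.$$

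Define $a_0=\lceil Ke^{1-\Lambda}\rceil$ and $a_j=a_{j-1}+2\lceil2ta_{j-1}\rceil$. Every block has $h/\mu\ge2t/(1+2t)\ge t$ and $1+\ln(K/\mu)\le\Lambda$. So (A10) holds.

We have $Ke^{1-\Lambda}\ge e/\sqrt\varepsilon\ge1/t$. Consequently,

$$a_j\le(1+4t)a_{j-1}+2\le e^{6t}a_{j-1},\qquad a_0\le2Ke^{1-\Lambda}\le Ke^{-\Lambda/2}.$$

Hence $a_n\le K$ for $n=\lfloor\Lambda/(12t)\rfloor\ge\frac1{30}\sqrt{\Lambda/\varepsilon}-1$. Finally, $\ln(2+k\sqrt\varepsilon)\le2\ln(K\sqrt\varepsilon)$ in this case, so $\sqrt{\Lambda/\varepsilon}\ge\Phi/5$.

### Appendix D.2. Upper Bound

The assumptions $\alpha\ge1/2$ and $\nu\ge2$ give $k<\nu$. Put $N=\lceil4/(\alpha\varepsilon)\rceil$, so that $1/\varepsilon\le N\le9/\varepsilon$. Lemmas 2 and 3 give losses satisfying $\mathcal D\le\mathcal H\le(1+\varepsilon)\mathcal D$ with $\lceil k/2\rceil$ and $2N+1$ variables. It remains to obtain the middle term of $\Phi$.

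We use two kinds of nondecreasing lines:

- the tangents $s\mapsto zs/\tau+e^{-z}$ to $g$, for $z\ge0$;
- the chords of $g$ over the intervals $[(i-1)/\nu,\,i/\nu]$, extended to all $s$.

Each line is at least $g$ at every grid point $i/\nu$, $i\ge0$. Take at most $r+1$ such lines, including the first chord and the tangent with $z=0$. Their minimum $\tilde g$ is concave, vanishes at zero, equals one for $s\ge k/\nu$, and has at most $r$ breakpoints. It therefore has the form (6) with at most $r$ levels.

Choose the first $\lceil\sqrt N\rceil$ chords and the tangents with $z=z_0,\dots,z_J$, where

$$J=\Big\lceil\sqrt{N\ln\big(2+k/\sqrt N\big)}\Big\rceil.$$

At a grid point $s=i/\nu$ with $i\le\lceil\sqrt N\rceil$ or $s\ge\tau$, we have $\tilde g(s)=g(s)$. At any other grid point, $L=\ln(\tau/s)$ lies in $(0,z_J]$. The tangent with parameter $z$ takes the value $(s/\tau)(z+e^{L-z})$ there. By (A4) and (A6),

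$$g(s)\le\tilde g(s)\le g(s)+\varepsilon\big(g(s)-s\big). \tag{A11}$$

By (2), this gives $\mathcal D\le\mathcal H\le(1+\varepsilon)\mathcal D$. The number of levels is at most

$$\lceil\sqrt N\rceil+J=O\Big(\sqrt{\ln(2+k\sqrt\varepsilon)/\varepsilon}\Big).$$

Now take the best of the three constructions with $\varepsilon/2$ in place of $\varepsilon$, and apply Lemma 4. Halving $\varepsilon$ increases $\Phi$ by at most a factor of two, and $\Phi\ge\sqrt{\ln2}$. Hence $r_1(\nu,\varepsilon)=O(\Phi)$. □

## Appendix E. Proof of Theorem 3

Put $\kappa=1+\varepsilon$, and let $\nu$ be large enough that $K\ge3$ and $k<\nu$.

*Upper bound.* Use the construction by lines from Appendix D.2, with $N=\lceil4/(\alpha\varepsilon)\rceil$. Take the first chord and the tangents with parameters

$$z_0,\dots,z_N,\quad N\kappa,\ N\kappa^2,\dots,N\kappa^J,$$

where $J\ge0$ is the least integer with $N\kappa^J\ge\ln k$.

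Consider a grid point $0<s<\tau$, and put $L=\ln(\tau/s)\le\ln k$. If $L\le N$, then (A11) follows from (A4) and (A6). If $L>N$, one of the parameters $z$ lies in $[L,\kappa L]$. Then

$$\tilde g(s)\le\frac s\tau(z+1)\le g(s)+\varepsilon\frac{sL}\tau\le g(s)+\varepsilon\big(g(s)-s\big).$$

Thus (A11) holds on the whole grid. The number of levels is at most $N+J+1=\ln\ln\nu/\ln\kappa+O(1)$.

*Lower bound.* Let (5) be $\varepsilon$-accurate with $r$ levels, and put $\tilde\Gamma(i)=\tilde g(i/\nu)-i/\nu$. The vector of increments of $\tilde\Gamma$ is a subgradient of $\mathcal H$ at every nonincreasing $x$. Apply (7) with $x=\mathbf 1_i$ and $z=\mathbf 1_l$, where $0<i,l<\nu$. It shows that any two ratios $\tilde\Gamma(i)/\Gamma(i)$ differ by a factor of at most $\kappa$. Thus, for some $c>0$,

$$c\,\Gamma\le\tilde\Gamma\le\kappa c\,\Gamma. \tag{A12}$$

Split $\{1,\dots,\lfloor K\rfloor\}$ into at most $r+1$ runs of consecutive integers on which $\tilde\Gamma$ is affine. Put $\Lambda(i)=\alpha+\ln(K/i)$, so that $\Gamma(i)=i\Lambda(i)/K$. Fix an integer $M\ge3$.

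Let $\{a,\dots,b\}$ be a run. If $b\ge Ma$, affine interpolation gives

$$\tilde\Gamma(Ma)\le\tilde\Gamma(a)+\frac{Ma}b\,\tilde\Gamma(b).$$

By (A12), $\Lambda(Ma)\le\kappa\big(\Lambda(a)/M+\Lambda(b)\big)$. Equivalently,

$$(1-\kappa/M)\,\Lambda(a)\le\kappa\Lambda(b)+\ln M. \tag{A13}$$

If $b<Ma$, then $\Lambda(a)\le\Lambda(b)+\ln M$, so (A13) holds as well.

Between consecutive runs, $\Lambda(b)\le\Lambda(b+1)+\ln2$. At the end of the last run, $\Lambda(\lfloor K\rfloor)\le2$. Put $\kappa_M=\kappa/(1-\kappa/M)>1$. Iterating (A13) gives

$$\ln K\le\Lambda(1)\le A\,\kappa_M^{\,r+1},$$

where $A$ depends only on $M$ and $\varepsilon$. Hence $\liminf_{\nu\to\infty}r/\ln\ln\nu\ge1/\ln\kappa_M$. Letting $M\to\infty$ completes the proof. □
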